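# Distributed Bundle Adjustment with Lazy Communication: An Unconditional $O(1/K^3)$ Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present distributed methods with lazy communication whose convergence rates hold on every bundle adjustment (BA) instance, from every feasible initial guess. The LARPG algorithm of Tian et al. reduces the squared gradient norm to $O(1/K)$ in $K$ iterations, under a Lipschitz condition that the reprojection error violates. We make its damping and preconditioner scale-invariant and prove the rate $O(1/K^2)$ in the associated norm, without assuming bounded depths or bounded iterates. This exponent is exact. A restarted momentum variant, with messages of the same order of size, attains $O(1/K^3)$. In both methods, each agent uploads its preconditioner only $O(\log K)$ times. The main tool is a quantitative Sard lemma for noncompact semialgebraic families. The constants depend on the number of observations in a way that we do not estimate.

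## I. Introduction

In collaborative SLAM and structure-from-motion, several agents estimate their own poses together with a common map. Distributing this optimization keeps the poses on the agents, but it requires communication at every iteration. Tian et al. [1] reduce this cost with the Lazily Aggregated Reduced Preconditioned Gradient (LARPG) algorithm, in which an agent uploads a block of its gradient only after that block has changed appreciably. Their main theorem states that
$$\min_{k\le K}\|\operatorname{grad}f(x^k,y^k)\|^2=O(1/K).$$

This guarantee has two limitations. First, it assumes a global quadratic bound on the pullback of the cost. The reprojection error has poles at zero depth, so BA does not satisfy the assumption. Second, $1/K$ is the rate for arbitrary smooth costs, and it ignores the algebraic structure of geometric estimation. The usual way to exploit that structure requires bounded iterates. In BA, however, landmarks can recede to infinity or collapse onto a camera while the cost decreases.

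In this work, we address both limitations by measuring the relative motion of each camera and landmark in units of their current distance. In this metric, the reprojection error is uniformly smooth on a sublevel set. Moreover, the values that it takes at nearly critical points fill only a few short intervals, which a descent method crosses quickly.

**Contributions.** We prove a general convergence theorem for lazy methods with private variables. It recovers the theorem of [1] under weaker hypotheses. When the nearly critical values admit a small cover, it gives $O(1/K^2)$ for the LARPG iteration and $O(1/K^3)$ for a new restarted variant. We then show that, with scale-invariant damping and a sparse preconditioner, all hypotheses hold for every BA instance. Finally, a two-view example shows that the exponent 2 is exact and that constant damping cannot attain it.

### Preliminaries on Riemannian and Semialgebraic Geometry

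All manifolds are embedded in Euclidean spaces and carry the induced metric. For $M\succ0$, we write $\|\xi\|_M^2=\langle\xi,M\xi\rangle$, and we identify symmetric operators with quadratic forms. Given a retraction, $F_z=f\circ\operatorname{Retr}_z$ is the pullback of $f$ at $z$. In estimates, $C$ denotes an absolute constant that may change between occurrences.

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and a map is semialgebraic if its graph is. We use four standard facts [21], [22].

- **(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S3)** The domain of a semialgebraic map has a finite partition into cylindrical cells on which the map is $C^1$. The partition can be made compatible with finitely many given semialgebraic sets. Each nonempty fibre of a cell along the last coordinate is a point or an open interval.
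- **(S4)** A semialgebraic function on a half-line grows at most polynomially at infinity.

## II. Related Work

Lazy aggregation is due to Chen et al. [2]. Its general nonconvex analyses [1]–[3] give the rate $O(1/K)$. Guarantees for splitting methods in distributed BA [4], [5] need smoothness conditions that exclude small depths. Fan et al. [6] use momentum and restarts on a modified reprojection error. They prove asymptotic convergence under assumptions that make the gradient bounded and Lipschitz. We know of no earlier rate for distributed BA that is free of such assumptions.

For semialgebraic costs, bounded descent sequences have finite length [8]. Josz [9] obtains the squared-gradient rate $o(1/K^2)$ for the exact gradient method when the gradient trajectories are bounded. Cubic regularization is faster [10], but it uses full Hessians and also relies on boundedness. Our Sard lemma is related to Yomdin's bound on nearly critical values over bounded domains [11], and to the finiteness of asymptotic critical values proved by Kurdyka, Orro and Simon [12]. Its proof borrows Kurdyka's device of selecting a curve of small-gradient points [24].

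With Lipschitz third derivatives, the "convex until proven guilty" method [13] has rate $K^{-6/5}$ up to logarithms; see also [14]. Zhou [15] shows that smoothness alone permits no better dimension-free exponent for deterministic first-order methods. Our restarted method takes the following ideas from earlier work:

- the use of negative curvature along lines [13];
- a momentum schedule of the kind designed to make gradients small [16], [17];
- acceleration within one tangent space [18];
- restarts triggered by movement [19].

Our metric is analogous to the local norms of interior-point methods [23]. Tian and How [7] previously used sparsified Laplacian Schur complements for collaborative rotation and translation estimation.

## III. Collaborative Geometric Estimation

We adopt the setting of [1]. Agent $i\in[N]$ holds a private variable $x_i\in\mathcal X_i$, and a server holds the shared variable $y=(y_1,\dots,y_m)\in\mathcal Y$. We write $z=(x,y)$ and use a product retraction.

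**Problem 1.** Given an open set $\mathcal Z\subseteq\mathcal X\times\mathcal Y$ and $C^1$ local costs whose sum is bounded below, solve
$$\min_{z\in\mathcal Z}\ f(z)=\sum_{i=1}^N f_i(x_i,y).$$

After shifting and scaling the cost, we may assume $f\ge0$ and $f(z^0)\le\frac12$. Let $\mathcal Z_0=\{z\in\mathcal Z:f(z)\le1\}$.

**Example 1 (Collaborative BA).** Each camera $j$ belongs to one agent and has rotation $R_j$ and centre $o_j$. The shared blocks are landmarks $y_l\in\mathbb R^3$. Each observation $e=(j,l)\in\mathcal E$ has a measurement $q_e\in\mathbb R^2$ and a weight $\mu_e>0$. The cost is
$$f(z)=\sum_{e=(j,l)}\mu_e\,\big|q_e-\pi\big(R_j^\top(y_l-o_j)\big)\big|^2,\qquad \pi(p)=(p_1,p_2)/p_3,$$
and $\mathcal Z$ is the set on which all observed depths $p_3$ are positive. Every camera and landmark takes part in some observation. In each connected component of the observation graph, at least one camera or landmark is held fixed. This loses no generality, because the cost is invariant under rigid motions of a component.

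## IV. Proposed Algorithm

Section IV-A recalls the update of [1], and Section IV-B specifies its matrices for BA. Section IV-C adds momentum.

### A. Distributed Update with Lazy Aggregation

At the current point, each agent chooses a positive semidefinite matrix $M_i$ acting on its private tangent vector $u_i$ and the shared tangent vector $v$. These matrices assemble into $M\succ0$:
$$M_i=\begin{bmatrix}A_i&C_i\\C_i^\top&B_i\end{bmatrix},\qquad M=\begin{bmatrix}A&C\\C^\top&B\end{bmatrix},\qquad A=\operatorname{Diag}(A_1,\dots,A_N).$$
For a gradient $g$ with local parts $(g_{ix},g_{iy})$, define
$$w_i=g_{iy}-C_i^\top A_i^{-1}g_{ix},\qquad w=\sum_iw_i,\qquad S=B-C^\top A^{-1}C.$$
The server holds a preconditioner $P\succ0$, into which we absorb the stepsize. Its diagonal blocks are $P_{ll}$.

Let $\tilde w_{il}$ be the last uploaded value of block $l$ of $w_i$, transported to the current tangent space and initially zero. Given a tolerance $\delta\ge0$, agent $i$ uploads $w_{il}$ exactly when
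$$\|\tilde w_{il}-w_{il}\|_{P_{ll}}>\delta/(Nm).\tag{1}$$
If $P$ is block diagonal, $Nm$ may be replaced by $N\sqrt m$, as in [1]. The server sums the fresh and stale blocks into $\hat w$ and broadcasts $P\hat w$. This determines the direction
$$\mathsf d(g,\delta)=\big(A^{-1}(g_x-CP\hat w),\ P\hat w\big),$$
whose private parts are computed locally. We call one such aggregation a *round*.

**Lemma 1 (Lazy direction).** Let $H=M+\operatorname{Diag}(0,P^{-1}-S)$. Then
$$\|(u,v)\|_H^2=\sum_i\|u_i+A_i^{-1}C_iv\|_{A_i}^2+\|v\|_{P^{-1}}^2,\tag{2}$$
$$\|g\|_{H^{-1}}^2=\|g_x\|_{A^{-1}}^2+\|w\|_P^2,\qquad \|\mathsf d(g,\delta)-H^{-1}g\|_H=\|\hat w-w\|_P\le\delta.\tag{3}$$

The LARPG iteration, with thresholds $\epsilon_1,\dots,\epsilon_{\bar d}\ge0$, is
$$z^{k+1}=\operatorname{Retr}_{z^k}\!\big(-\mathsf d(\operatorname{grad}f(z^k),\delta_k)\big),\qquad \delta_k^2=\sum_{j=1}^{\bar d}\epsilon_j\chi_{k-j}.\tag{4}$$
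Here $\chi_k=\|\hat w^k\|_{P^k}^2$, with $\chi_k=0$ for $k<0$.

### B. Incorporating Scale Invariance

For BA, we use the retraction $(R_j\exp[\omega_j]_\times,\ o_j+\tau_j,\ y_l+v_l)$, where fixed variables have zero increments. With $r_e=|y_l-o_j|$ and a parameter $\lambda>0$, define
$$\|\xi\|_{G(z)}^2=\lambda\sum_{e=(j,l)}\Big(|\omega_j|^2+\frac{|v_l-\tau_j|^2}{r_e^2}\Big).\tag{5}$$
This form is positive definite because each component has a fixed vertex. Agent $i$ takes $M_i$ to be the Gauss–Newton matrix of $f_i$ plus its own terms of (5).

Landmarks near a common camera can be coupled arbitrarily strongly, so we replace the block Jacobi preconditioner of [1]. Let $L_i(v)$ be the minimum of agent $i$'s terms of (5) over its private increments. A Schur complement of a graph Laplacian is again a Laplacian. Hence $L_i$ is the Laplacian form of a graph on the $m_i$ free landmarks seen by agent $i$, together with one vertex representing all fixed variables.

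By [20, Theorem 1.1], every weighted graph on $n$ vertices with Laplacian $L$ has a reweighted subgraph with at most $9(n-1)$ edges and $L\preceq\tilde L\preceq4L$. The subgraph can be computed in polynomial time. Agent $i$ uploads such a graph $\tilde L_i$ at the start. It uploads a new one only when one of its distances $r_e$ has changed by a factor greater than 2 since its previous upload. The server uses
$$P=\Big(16\sum_i\tilde L_i\Big)^{-1}.\tag{6}$$
Each upload consists of $O(m_i)$ numbers, as for block Jacobi.

### C. The Complete Algorithm

For a horizon $T$, define momentum coefficients backwards by
$$\theta_{T-1}=2,\qquad \theta_{t-1}=1+\sqrt{\theta_t^2-\theta_t+1},\qquad \beta_t=\frac{\theta_t-1}{\theta_{t-1}}\in(0,1),\qquad 0\le t<T.\tag{7}$$
The *probes* of a pair of distinct tangent vectors $(a,b)$ are the four vectors $a\pm e/T$ and $b\pm e/T$, where $e=(b-a)/\|b-a\|_H$. A pair with $a=b$ has no probes.

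> **Algorithm 1 (Restarted lazy method).** Start from $z=z^0$ and repeat the following *epoch*.
>
> 1. Form $M$ and $P$ at $z$, and set $T=8$.
> 2. Begin an *attempt*, with $\Delta=T^{-2}$ and $\xi_0=\xi_{-1}=0$. For $t=0,\dots,T-1$, use one round to compute
> $$\zeta_t=\xi_t+\beta_t(\xi_t-\xi_{t-1}),\qquad \xi_{t+1}=\zeta_t-\mathsf d(\nabla F_z(\zeta_t),\Delta^2)-9\Delta\zeta_t.$$
> *Interrupt* this loop as soon as $\|\xi_{t+1}-\xi_t\|_H>\Delta$. Let $J$ be the number of rounds used.
> 3. The *candidates* are $\xi_J$ and the probes of $(\zeta_t,\xi_t)$ for $t<J$. If there was no interruption, add the probes of $(\zeta_t,\xi_T)$ for $t<T$.
> 4. If a candidate $\xi$ has $F_z(\xi)\le f(z)-\Delta^2/4$, set $z\leftarrow\operatorname{Retr}_z(\xi)$ and end the epoch.
> 5. Otherwise the attempt *fails*. Record $\operatorname{Retr}_z(\zeta_{J-1})$, double $T$, and return to step 2.
>
> The output $\bar z^K$ after $K$ rounds is a point recorded with the largest horizon so far, or $z^0$ if none has been recorded.

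**Remark 1 (Novelty with respect to [1]).** The elimination of private variables, the blockwise trigger and iteration (4) come from [1]. We add the metric (5), its lazily updated preconditioner, Algorithm 1, and an analysis based on nearly critical values.

**Remark 2 (Implementation).** By (2), each norm requires one scalar from each agent, and so does each cost evaluation. Algorithm 1 therefore adds $O(1)$ scalars per agent per round, on average. Each party stores its part of the iterates of the current attempt. Poses are never uploaded, although we claim no formal privacy guarantee.

## V. Convergence Analysis

We first treat Problem 1 with any field of positive definite operators $G(z)$. Stationarity is measured by $\|g\|_*=\|g\|_{G(z)^{-1}}$. The set of *nearly critical values* is
$$\Sigma_\varepsilon=\{f(z):z\in\mathcal Z_0,\ \|\operatorname{grad}f(z)\|_*\le\varepsilon\}.$$

**Assumption 1.** We consider the following conditions. A1–A3 concern each iterate $z$ with $f(z)\le\frac12$, and all $\xi$ with $\|\xi\|_G\le2$.

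- **A1 (Majorization).** $F_z(\xi)$ is defined and is at most $f(z)+\langle\operatorname{grad}f(z),\xi\rangle+\frac12\|\xi\|_G^2$.
- **A2 (Preconditioner).** For constants $\sigma\in(0,1)$ and $\kappa\ge1$, we have $G\preceq M$, $S\preceq\sigma P^{-1}$ and $H\preceq\kappa G$.
- **A3 (Higher smoothness).** $F_z$ is $C^4$, and for every $\zeta$ and $j\in\{1,2,4\}$,
$$|\mathrm D^jF_z(\xi)[\zeta,\dots,\zeta]|\le\tfrac14\|\zeta\|_G^j,\qquad \|\mathrm D\operatorname{Retr}_z(\xi)\zeta\|_{G(\operatorname{Retr}_z\xi)}\ge\tfrac12\|\zeta\|_{G(z)}.$$
- **A4 (Few nearly critical values).** For constants $\nu,\Lambda\ge1$ and every $\varepsilon>0$, the set $\Sigma_\varepsilon$ is covered by $\nu$ intervals of length $\Lambda\varepsilon$.

Note that A2 gives $G\preceq M\preceq H$. In the notation of [1], the hypotheses made there imply A1 and A2 with $G=c_gI$ and $\sigma=\gamma\sigma_p$. The explicit parameter conditions of [1] amount to $\sum_j\epsilon_j<1-\sigma$.

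**Theorem 1.** Suppose that A1 and A2 hold.

(a) Let $\eta=(1-\sigma-\sum_j\epsilon_j)/\bar d>0$ and $\kappa'=\max\{\kappa,1/\eta\}$. Iteration (4) satisfies $\min_{k<K}\|\operatorname{grad}f(z^k)\|_*^2\le\kappa'/K$. Under A4,
$$\min_{k<K}\|\operatorname{grad}f(z^k)\|_*^2\le\frac{(18\kappa'\nu\Lambda)^2}{K^2}.$$

(b) Under A3, Algorithm 1 satisfies $\|\operatorname{grad}f(\bar z^K)\|_*^2\le C\kappa K^{-6/5}$. Under A3 and A4,
$$\|\operatorname{grad}f(\bar z^K)\|_*^2\le\frac{C\kappa^{5/2}(\nu\Lambda)^3}{K^3}.$$

(c) Under A4, the steps by which $z$ moves in the first $K\ge2$ rounds have total $G$-length at most $C\kappa'\nu\Lambda\log K$ in case (a), and at most $C\sqrt\kappa\,\nu\Lambda\log K$ in case (b).

The first bound in (a) is the theorem of [1], and the exponent $6/5$ in (b) is that of [13]. The new rates are those under A4. They have no explicit dependence on the dimension. For instance, if $f-\inf f\le\Lambda\|\operatorname{grad}f\|_*$ on $\mathcal Z_0$, then $\nu=1$.

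The key to applying Theorem 1 is that A4 needs no compactness when the metric is controlled by logarithmic derivatives.

**Lemma 2 (Sard lemma for logarithmic metrics).** Suppose that $\mathcal Z$, $f$, $G$, $\Lambda$ and finitely many $C^1$ functions $\psi_a$ form a semialgebraic family with parameter $\vartheta$. Suppose that, at every $z\in\mathcal Z_0$, each $\psi_a(z)$ is positive and
$$\|\xi\|_G\le\Lambda\max_a|\mathrm D\log\psi_a(z)[\xi]|\quad\text{for all tangent vectors }\xi.\tag{8}$$
Then A4 holds with a single $\nu$ for the whole family.

For a single semialgebraic problem with bounded $\mathcal Z_0$ and constant $G=c_gI$, shifted coordinates satisfy (8). Under the hypotheses of [1], unmodified LARPG then has rate $O(1/K^2)$.

Our main result shows that, for BA, no hypothesis needs to be assumed. With the weights scaled so that $f(z^0)\le\frac12$, put
$$W=1+\sum_e\mu_e,\qquad \Theta=\max_e\big(1+|q_e|+\mu_e^{-1/2}\big).$$

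**Theorem 2.** There is an absolute constant $C_0$ with the following property. Take any instance of Example 1, any $z^0\in\mathcal Z$, and any $\lambda\ge C_0W^2\Theta^6$. With the matrices of Section IV-B, A1–A4 hold with
$$\sigma=\tfrac12,\qquad\kappa=257,\qquad\Lambda=9\sqrt{\lambda|\mathcal E|},$$
and with $\nu$ depending only on $|\mathcal E|$. Consequently, iteration (4) with $\sum_j\epsilon_j<\frac12$ and Algorithm 1 satisfy, respectively,
$$\min_{k<K}\|\operatorname{grad}f(z^k)\|_*^2=O\Big(\frac{\lambda}{K^2}\Big),\qquad \|\operatorname{grad}f(\bar z^K)\|_*^2=O\Big(\frac{\lambda^{3/2}}{K^3}\Big).$$
In both methods, each agent uploads its preconditioner $O(\log K)$ times. The hidden constants depend only on $|\mathcal E|$ and, for (4), on $\eta$.

The norm $\|\cdot\|_*$ does not depend on the unit of length, which monocular measurements leave undetermined. It also controls the norm used in [1], since (5) gives
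$$\|\operatorname{grad}f\|^2\le2\lambda|\mathcal E|\max\{1,r_{\min}^{-2}\}\,\|\operatorname{grad}f\|_*^2,\qquad r_{\min}=\min_er_e.$$
Thus the same rates in $K$ hold for the ordinary gradient whenever depths stay bounded below. They always hold after the output is rescaled so that $r_{\min}=1$.

## VI. Results on a Two-View Instance

We examine sharpness analytically. Two fixed cameras at $(\pm1,0,0)$, with identity rotations, observe one landmark $y=(a,b,h)$. Both measurements are $q_e=0$, and both weights are $\frac14$. Then
$$f=\frac{1+a^2+b^2}{2h^2}.$$
This cost has a pole at $h=0$ and no critical point. Neither the theorem of [1] nor results requiring bounded trajectories apply.

Run (4) from $(0,0,1)$ with all $\epsilon_j=0$ and $\lambda$ as in Theorem 2. The matrix (6) is a multiple $P_k$ of the identity, so the iterates stay on the axis and $h_{k+1}=h_k+P_kh_k^{-3}$. By A2, $P_k\le(1+h_k^2)/(2\lambda)\le h_k^2$. Hence $h_{k+1}^2\le h_k^2+3$, and
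$$\|\operatorname{grad}f(z^k)\|_*^2=\frac{1+h_k^2}{2\lambda h_k^6}\ge\frac1{2\lambda(1+3k)^2}.$$
The exponent 2 in Theorem 2 is therefore exact for iteration (4).

Now use constant Levenberg–Marquardt damping and block Jacobi, as in [1], with exact communication. On the axis, the preconditioner is diagonal and bounded, so $h_{k+1}\le h_k+ch_k^{-3}$ for some $c$. Then $h_k^4=O(k)$, which gives
$$\|\operatorname{grad}f(z^k)\|_*^2=\Omega(1/k),\qquad \|\operatorname{grad}f(z^k)\|^2=\Omega(k^{-3/2}).$$
Constant damping thus misses the rate $1/K^2$ in both norms.

## VII. Conclusion

We showed that lazy distributed methods attain the rates $O(1/K^2)$ and $O(1/K^3)$ on every BA instance, even when the reconstruction degenerates. As in [1], the guarantees concern first-order stationarity, and they do not bound the fraction of gradient blocks that are skipped. The constant $\nu$ may be very large, the sufficient value of $\lambda$ is conservative, and we have not evaluated the methods numerically. Useful bounds on $\nu$, and the best exponent attainable under Assumption 1, remain open.

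## Appendix: Proofs

### A. Forming the Lazy Direction

*Proof of Lemma 1.* The lower right block of $H$ is $C^\top A^{-1}C+P^{-1}$, so completing the square gives (2). Block elimination gives
$$H^{-1}g=\big(A^{-1}(g_x-CPw),\,Pw\big).$$
Applying (2) to this vector and to $\mathsf d(g,\delta)-H^{-1}g$ yields the equalities in (3).

By (1), each of the at most $Nm$ block errors has $P$-norm at most $\delta/(Nm)$. The triangle inequality gives $\|\hat w-w\|_P\le\delta$. If $P$ is block diagonal, the errors of one agent are $P$-orthogonal, so the threshold $\delta/(N\sqrt m)$ suffices. ∎

### B. Convergence Proof for Iteration (4)

*Proof of Theorem 1(a) and its part of (c).* We use a Lyapunov function of the form in [1], [2]. With $g^k=\operatorname{grad}f(z^k)$, put
$$c_j=\tfrac12\sum_{i=j}^{\bar d}(\epsilon_i+\eta),\qquad V_k=f(z^k)+\sum_{j=1}^{\bar d}c_j\chi_{k-j},\qquad s_k^2=\|g^k\|_*^2+\sum_{j=1}^{\bar d}\chi_{k-j}.$$
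Since $c_j\le c_1=(1-\sigma)/2$, we have $0\le V_k-f(z^k)\le s_k^2/2$.

*Descent.* Assume inductively that $V_k\le\frac12$. Applying A1 to a $G$-unit vector in the direction $-G^{-1}g^k$, and using $f\ge0$, gives $\|g^k\|_*\le1$. Also $\delta_k^2\le2V_k\le1$ and $\delta_k\le s_k$. By (3), the step $\xi^k$ therefore satisfies
$$\|\xi^k\|_G\le\|\xi^k\|_H\le\|g^k\|_*+\delta_k\le\min\{2,2s_k\}.\tag{9}$$
Hence A1 applies to $\xi^k$. Using $G\preceq M$, and substituting the private part of the step, we obtain
$$\begin{aligned}f(z^{k+1})-f(z^k)&\le-\tfrac12\|g_x\|_{A^{-1}}^2-\langle w,P\hat w\rangle+\tfrac12\|P\hat w\|_S^2\\&\le-\tfrac12\|g^k\|_{H^{-1}}^2-\tfrac{1-\sigma}2\chi_k+\tfrac12\delta_k^2.\end{aligned}$$
The second line uses $S\preceq\sigma P^{-1}$, polarization and (3). The remaining part of $V_k$ changes by $c_1\chi_k-\frac12\sum_j(\epsilon_j+\eta)\chi_{k-j}$. Adding the two changes and using $H\preceq\kappa G$ gives
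$$V_{k+1}\le V_k-\frac{s_k^2}{2\kappa'}.\tag{10}$$
This closes the induction. It also gives $\sum_ks_k^2\le\kappa'$, which proves the first bound.

*Counting.* Assume A4, and consider the indices with $\varepsilon<s_k\le2\varepsilon$. For these, $f(z^k)\in\Sigma_{2\varepsilon}$. If $\varepsilon\le1$, the corresponding values $V_k$ lie in $\nu$ intervals of length $2\Lambda\varepsilon+2\varepsilon^2\le4\Lambda\varepsilon$. By (10), they are at least $\varepsilon^2/(2\kappa')$ apart. Their number is thus at most
$$\nu\,(1+8\kappa'\Lambda/\varepsilon)\le9\kappa'\nu\Lambda/\varepsilon.$$
For $\varepsilon>1$, the last bound follows from $\sum_k s_k^2\le\kappa'$. Summing over dyadic scales yields
$$\#\{k:s_k>\varepsilon\}\le18\kappa'\nu\Lambda/\varepsilon\qquad\text{for all }\varepsilon>0.$$
So the $j$th largest of $s_0,\dots,s_{K-1}$ is at most $18\kappa'\nu\Lambda/j$. Taking $j=K$ proves (a). Summing over $j$ and using (9) proves (c) in this case. ∎

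### C. Convergence Proof for Algorithm 1

We first show that a failed attempt certifies a nearly critical point whose cost is close to $f(z)$.

**Lemma 3 (Failed attempts).** Assume A1–A3 and $f(z)\le\frac12$. If an attempt with horizon $T$ fails, then it was not interrupted, and its recorded point $\bar z$ satisfies
$$\|\operatorname{grad}f(\bar z)\|_*\le42\sqrt\kappa\,T^{-3},\qquad |f(\bar z)-f(z)|\le5T^{-4}.$$

*Proof.* In this proof, the norm $|\cdot|$, inner products and gradients are taken with respect to $H$. Since $G\preceq H$, the derivative bounds of A3 hold in this norm. Put
$$F=F_z-f(z),\qquad \Phi(\xi)=F(\xi)+\tfrac92\Delta|\xi|^2,\qquad r=1/T,$$
$$p_t=\xi_t-\xi_{t-1},\qquad d_t=\zeta_t-\xi_{t+1}=\beta_tp_t-p_{t+1}.$$
Because $\Delta=r^2\le\frac1{64}$, the gradient of $\Phi$ is $\frac12$-Lipschitz. By Lemma 1, $|d_t-\nabla\Phi(\zeta_t)|\le\Delta^2$.

For $t<J$ we have $|p_t|\le\Delta$, so $|\xi_t|,|\zeta_t|\le r$. All probes have norm at most $2r$, and $|\xi_J|\le r+\frac14+9\Delta r+\Delta^2<1$. Thus every attempt, whether or not it fails, stays in the ball where A3 holds.

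*Step 1: convexity on probed segments.* Let $(a,b)$ be a probed pair with $F(a),F(b)\le4\Delta^2$. We claim that $\Phi$ is convex on $[a,b]$.

Put $h=|b-a|\le2r$ and $\phi(s)=F(a+s(b-a)/h)$. Since the attempt fails, $F>-\Delta^2/4$ at every probe. For $s\in\{0,h\}$, Taylor's theorem gives
$$-\tfrac{17}2\Delta^2\le\phi(s+r)+\phi(s-r)-2\phi(s)\le r^2\phi''(s)+r^4/48.$$
As $|\phi''''|\le\frac14$, the function $\phi''$ differs from its linear interpolant on $[0,h]$ by at most $h^2/32\le\Delta/8$. Hence
$$\phi''\ge-\big(\tfrac{17}2+\tfrac1{48}+\tfrac18\big)\Delta\ge-9\Delta\quad\text{on }[0,h],$$
which proves the claim.

Whenever $\Phi$ is convex on $[\zeta_t,b]$, smoothness and the error bound on $d_t$ give
$$\Phi(\xi_{t+1})-\Phi(b)\le\langle d_t,\xi_{t+1}-b\rangle+\tfrac14|d_t|^2+\Delta^2|\xi_{t+1}-b|.\tag{11}$$
For $b=\xi_t$, this reads
$$\Phi(\xi_{t+1})-\Phi(\xi_t)\le\tfrac12\beta_t^2|p_t|^2-\tfrac12|p_{t+1}|^2-\tfrac14|d_t|^2+\Delta^2|p_{t+1}|.\tag{12}$$

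*Step 2: no interruption.* We prove by induction on $t\le J$ that
$$\Phi(\xi_t)+\tfrac12|p_t|^2\le\Delta^2\sum_{s\le t}|p_s|.\tag{13}$$
This is trivial for $t=0$. If it holds at some $t<J$, then $\Phi(\xi_t)\le\Delta^2/8$. For $t\ge1$, we also have $|d_{t-1}|\le2\Delta$, so $|\nabla\Phi(\xi_t)|\le3\Delta+\Delta^2$. Consequently
$$F(\zeta_t)\le\Phi(\zeta_t)\le\tfrac18\Delta^2+(3\Delta+\Delta^2)\Delta+\tfrac14\Delta^2\le4\Delta^2.\tag{14}$$
This bound also holds for $\zeta_0=0$. Step 1 now applies to $(\zeta_t,\xi_t)$, and (12) gives (13) at $t+1$.

If $|p_J|>\Delta$, then (13) yields
$$F(\xi_J)\le-\big(\tfrac12-\Delta\big)|p_J|^2+\tfrac18\Delta^2<-\tfrac14\Delta^2,$$
contradicting failure. So there was no interruption, $J=T$, and $F(\xi_T)\le\Delta^2/8$. By (14) and Step 1, inequality (11) also holds with $b=\xi_T$ for every $t<T$.

*Step 3: a weighted sum.* Define $a_T=1$, $b_t=a_{t+1}/\theta_t$ and $a_t=a_{t+1}-b_t$. From (7), for $1\le t<T$,
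$$b_t\beta_t=b_{t-1},\qquad a_{t+1}\beta_t^2=a_t\frac{\theta_t^2-\theta_t}{\theta_{t-1}^2}=a_t\Big(1-\frac2{\theta_{t-1}}\Big)=a_{t-1}-b_{t-1}.\tag{15}$$
Moreover, $a_{T-1}=b_{T-1}$. The first identity in (15), together with $p_0=0$ and summation by parts, gives
$$\sum_{t<T}b_t\langle d_t,\xi_{t+1}-\xi_T\rangle=\sum_{t<T}b_t\langle\beta_tp_t,p_{t+1}\rangle=\tfrac12\sum_{t<T}b_t\big(\beta_t^2|p_t|^2+|p_{t+1}|^2-|d_t|^2\big).$$

Multiply (12) by $a_t$, multiply (11) with $b=\xi_T$ by $b_t$, and sum over $t<T$. The left side telescopes to $a_0\Phi(\xi_T)$, since $\Phi(0)=0$. The error terms total at most
$$\Delta^3\sum_{t<T}\big(a_t+b_t(T-1-t)\big)\le2\Delta^3\sum_{t<T}a_t.$$
We obtain
$$a_0\Phi(\xi_T)\le\sum_{t<T}\Big(\tfrac12a_{t+1}\beta_t^2|p_t|^2-\tfrac12(a_t-b_t)|p_{t+1}|^2-\tfrac14a_{t+1}|d_t|^2\Big)+2\Delta^3\sum_{t<T}a_t.$$
All terms in $|p_t|^2$ cancel by (15). Since $\Phi(\xi_T)\ge F(\xi_T)>-\Delta^2/4$, it follows that
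$$|d_{T-1}|^2\le a_0\Delta^2+8\Delta^3\sum_{t<T}a_t.\tag{16}$$

*Step 4: the size of the weights.* Recursion (7) gives $\theta_{t-1}\ge\theta_t+\frac12$ and
$$a_t(\theta_{t-1}-1)^2=a_{t+1}(\theta_t-1)^2\Big(1+\frac1{\theta_t(\theta_t-1)}\Big).$$
Starting from $a_T(\theta_{T-1}-1)^2=1$, we get
$$a_t(\theta_{t-1}-1)^2\le\exp\sum_{j\ge0}\frac4{(j+2)(j+4)}=e^{5/3}<6.$$
Thus $a_t\le24/(T-t+2)^2$, so $a_0\le24\Delta$ and $\sum_{t<T}a_t\le12$. By (16), $|d_{T-1}|\le11T^{-3}$. Therefore
$$|\nabla F(\zeta_{T-1})|\le11T^{-3}+\Delta^2+9\Delta r\le21T^{-3}.$$
Passing from $H$ to $G$ costs a factor $\sqrt\kappa$. Passing through $\mathrm D\operatorname{Retr}_z(\zeta_{T-1})$, which is invertible by A3, costs a factor 2. This proves the gradient bound.

Finally, $F(\zeta_{T-1})\le4\Delta^2$ by (14), and smoothness gives
$$F(\zeta_{T-1})\ge F(\xi_T)-\big(21\cdot11+\tfrac{121}8\big)T^{-6}\ge-5\Delta^2.$$
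This proves the bound on the cost. ∎

*Proof of Theorem 1(b) and its part of (c).* Let $n_T$ be the number of epochs that end with horizon $T$. Each uses at most $2T$ rounds and lowers $f$ by at least $T^{-4}/4$. Hence $n_T\le2T^4$.

Now assume A4, and put $\Gamma=\sqrt\kappa\,\nu\Lambda$. An epoch ending with $T\ge16$ failed at horizon $T/2$. By Lemma 3, the point recorded then lies in $\mathcal Z_0$, and the starting cost of the epoch is within $80T^{-4}$ of $\Sigma_\varepsilon$ for $\varepsilon=336\sqrt\kappa\,T^{-3}$. The starting costs of such epochs are at least $T^{-4}/4$ apart. Therefore
$$n_T\le\nu\big(1+4T^4(\Lambda\varepsilon+160T^{-4})\big)\le C\Gamma T.\tag{17}$$
The final bound also holds for $T=8$, since $n_8\le2\cdot8^4$.

Let $\bar T$ be the largest horizon that has failed within $K$ rounds, with $\bar T=4$ if none has. Every attempt so far has horizon at most $2\bar T$. Including the unfinished epoch, and summing over powers of two,
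$$K\le4\bar T+\sum_{T\le2\bar T}2Tn_T.$$
Thus $K\le C\bar T^5$ in general, and $K\le C\Gamma\bar T^2$ under A4. The output satisfies $\|\operatorname{grad}f(\bar z^K)\|_*\le42\sqrt\kappa\,\bar T^{-3}$. This follows from Lemma 3, or from A3 when $\bar T=4$. Combining these bounds proves (b).

For (c), we show that an epoch ending with horizon $T$ takes a step of $H$-norm at most $8/T$. We have already seen this for probes and for $T=8$. If $T\ge16$, the preceding attempt was not interrupted at its first step. In the notation of Lemma 3, this gives $|\nabla\Phi(0)|\le4\Delta+16\Delta^2\le5\Delta$. Hence
$$|d_{J-1}|\le5\Delta+r/2+\Delta^2\le r,\qquad |\xi_J|\le2r.$$
By (17), each horizon contributes total length at most $C\Gamma$. Only horizons $T\le\max\{8,2K\}$ occur, because a failed attempt uses its full horizon. This proves (c). ∎

### D. Covering the Nearly Critical Values

*Proof of Lemma 2.* By (S1), the set $\{(\vartheta,\varepsilon,c):\varepsilon>0,\ c\in\Sigma_\varepsilon\}$ is semialgebraic. By (S2), it carries a semialgebraic map $\gamma$ such that
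$$\gamma\in\mathcal Z_0,\qquad f(\gamma)=c,\qquad\|\operatorname{grad}f(\gamma)\|_*\le\varepsilon.$$
By (S3), partition the set into cells on which $\gamma$ is $C^1$. On cells with interval fibres, let $\gamma'$ be the derivative in $c$. Refine the partition so that, on each such cell, one index $a$ attains the maximum in (8) for $\xi=\gamma'$. This is possible because $\mathrm D\log\psi_a=\mathrm D\psi_a/\psi_a$ is semialgebraic.

Fix an interval fibre over $(\vartheta,\varepsilon)$, and put $\psi=\psi_a\circ\gamma$. Differentiating $f(\gamma)=c$ gives
$$1=\langle\operatorname{grad}f(\gamma),\gamma'\rangle\le\varepsilon\|\gamma'\|_G\le\varepsilon\Lambda\,|(\log\psi)'|.$$
The continuous function $(\log\psi)'$ therefore has constant sign. For $c<c'$ in the fibre, define
$$s=\frac{c'-c}{\Lambda\varepsilon},\qquad\rho=\max\Big\{\frac{\psi(c)}{\psi(c')},\frac{\psi(c')}{\psi(c)}\Big\}.$$
Integration gives $\rho\ge e^s$.

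Let $Q\subset\mathbb R^2$ contain all pairs $(s,\rho)$ obtained in this way, over all cells and all $\vartheta,\varepsilon,c,c'$. By (S1), $Q$ is semialgebraic. If $s$ were unbounded on $Q$, then $s\mapsto\inf\{\rho:(s,\rho)\in Q\}$ would be a finite semialgebraic function on a half-line that dominates $e^s$. This contradicts (S4).

Hence $s\le s_0$ on $Q$ for some integer $s_0\ge1$. Every fibre has length at most $s_0\Lambda\varepsilon$, and we may take $\nu$ to be $s_0$ times the number of cells. ∎

### E. Verifying the Assumptions for Bundle Adjustment

*Proof of Theorem 2.* Fix $z\in\mathcal Z_0$. For $e=(j,l)$, put
$$n_e=\frac{y_l-o_j}{r_e},\qquad \xi_e=\Big(\omega_j,\frac{v_l-\tau_j}{r_e}\Big),\qquad\text{so that}\quad\|\xi\|_G^2=\lambda\sum_e|\xi_e|^2.$$

*A1 and A3.* Since $\pi$ is invariant under scaling,
$$F_z(\xi)=\sum_e\mu_e|\rho_e(\xi_e)|^2,\qquad \rho_e(\omega,a)=q_e-\pi\big(\exp(-[\omega]_\times)R_j^\top(n_e+a)\big).$$
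From $f(z)\le1$, we have $|\pi(R_j^\top n_e)|\le\Theta-1$. The unit vector $R_j^\top n_e$ therefore has third coordinate at least $1/\Theta$.

If $C_0\ge64$ and $\|\xi\|_G\le2$, then $|\xi_e|\le1/(4\Theta)$. The argument of $\pi$ is then within $1/(2\Theta)$ of $R_j^\top n_e$, so it has norm at most 2 and depth at least $1/(2\Theta)$. In particular, $\operatorname{Retr}_z(\xi)\in\mathcal Z$.

On this region, the derivative of $\pi$ of order $k\le4$ is bounded by $C\Theta^{k+1}$, and the derivatives of the inner map are bounded by $C$. Thus $\|\mathrm D^k\rho_e\|\le C\Theta^{k+1}$ for $0\le k\le4$. By the product rule, for $1\le k\le4$ and $C_0$ large enough,
$$|\mathrm D^kF_z(\xi)[\zeta,\dots,\zeta]|\le CW\Theta^{k+2}\lambda^{-k/2}\|\zeta\|_G^k\le\tfrac14\|\zeta\|_G^k.$$
The case $k=2$ implies A1.

The retraction multiplies each $r_e$ by at most $\frac54$. The differential of the rotation exponential at $\omega$ has singular values $1$ and $\sin(|\omega|/2)/(|\omega|/2)\ge\frac12$. These two facts give the last condition of A3.

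*A2.* For $C_0$ large enough, the Gauss–Newton form satisfies
$$2\sum_e\mu_e|\mathrm D\rho_e(0)\xi_e|^2\le CW\Theta^4\lambda^{-1}\|\xi\|_G^2\le\|\xi\|_G^2.$$
Hence $G\preceq M\preceq2G$. The Schur complement of $G$ onto the shared variable is $L=\sum_iL_i$. Minimizing over the private increments gives
$$L\preceq S\preceq2L,\qquad \operatorname{Diag}(0,L)\preceq G.$$
Since agent $i$'s last upload, each of its weights $r_e^{-2}$ has changed by a factor of at most 4. So $\frac14L_i\preceq\tilde L_i\preceq16L_i$, and (6) gives $4L\preceq P^{-1}\preceq256L$. Therefore
$$S\preceq\tfrac12P^{-1},\qquad H\preceq2G+255\operatorname{Diag}(0,L)\preceq257G.$$

*A4.* Splitting $v_l-\tau_j$ into its radial and tangential parts gives
$$|\xi_e|^2=\tfrac12\|\mathrm DR_j[\xi]\|_F^2+|\mathrm Dn_e[\xi]|^2+(\mathrm D\log r_e[\xi])^2.$$
Let the functions $\psi_a$ be all distances $r_e$ and all functions $2+h$, where $h$ is an entry of some $R_j$ or $n_e$. As $|h|\le1$, we have $|\mathrm Dh[\xi]|\le3|\mathrm D\log(2+h)[\xi]|$. Hence
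$$|\xi_e|^2\le\big(\tfrac{81}2+27+1\big)\max_a|\mathrm D\log\psi_a[\xi]|^2,$$
and (8) holds with $\Lambda=9\sqrt{\lambda|\mathcal E|}$.

For a given observation graph and set of fixed vertices, these objects form a semialgebraic family. Its parameters are the measurements, the weights, the fixed variables and $\lambda$. There are finitely many such graphs and sets for each $|\mathcal E|$, so Lemma 2 gives a constant $\nu$ that depends only on $|\mathcal E|$. Both rates now follow from Theorem 1.

*Preconditioner uploads.* A step $\xi$ changes each $\log r_e$ by at most $2|\xi_e|\le2\|\xi\|_G/\sqrt\lambda$. Between two uploads by the same agent, the steps therefore have total $G$-length at least $\frac12\sqrt\lambda\log2$. Since $\Lambda/\sqrt\lambda=9\sqrt{|\mathcal E|}$, Theorem 1(c) bounds the number of uploads by $O(\log K)$, with the stated dependence of the constant. ∎
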